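\documentclass[10pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemme}[theo]{Lemma}
\newtheorem{remarque}[theo]{Remark}
\newtheorem{cor}[theo]{Corollary}

\newcommand{\T}{\mathsf{T}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Surv}{\mathcal{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Wh}{\widehat{W}}
\newcommand{\ba}{\bs a}\newcommand{\bb}{\bs b}\newcommand{\bc}{\bs c}
\newcommand{\bd}{\bs d}\newcommand{\be}{\bs e}\newcommand{\bff}{\bs f}
\newcommand{\bg}{\bs g}\newcommand{\bh}{\bs h}\newcommand{\bk}{\bs k}
\newcommand{\bmm}{\bs m}\newcommand{\bo}{\bs o}\newcommand{\bp}{\bs p}
\newcommand{\bq}{\bs q}\newcommand{\br}{\bs r}\newcommand{\bu}{\bs u}
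\newcommand{\bx}{\bs x}\newcommand{\by}{\bs y}\newcommand{\bz}{\bs z}
\newcommand{\bD}{\bs D}\newcommand{\bxi}{\bs\xi}\newcommand{\bet}{\bs\eta}
\newcommand{\bpi}{\bs\pi}\newcommand{\bth}{\bs\theta}\newcommand{\bep}{\bs\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}

\title[The law of the surviving species]{The law of the surviving species in a large Lotka-Volterra system with a covariance profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Lotka-Volterra system
$$
\dot x_k=x_k\Big(1-x_k+\frac{(A\bx)_k}{\alpha\sqrt n}\Big)\,,\qquad 1\le k\le n\,,
$$
where $A$ has $\mathcal N(0,1)$ entries, independent except that each pair $(A_{ij},A_{ji})$, $i\neq j$, is Gaussian with its own covariance $\rho_{ij}$. We make two assumptions. First, $\alpha=\alpha_n$ exceeds $\sqrt{2(1+\max_i\frac1n\sum_{j\ne i}\rho_{ij})}$ by a fixed factor, so that a globally stable equilibrium exists with high probability. Second, the least eigenvalue of $(\rho_{ij}/n)$ stays away from $-1$.

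We determine the asymptotic law of the whole equilibrium vector in total variation. It is contiguous to the product measure predicted by the cavity method, with an explicit density. The set of surviving species is contiguous to $n$ independent tosses of a single coin, however heterogeneous the profile. If the rows of the profile have a common mean, the asymptotic law of this set depends on the profile only through that mean.

For bounded $\alpha$, the number of surviving species satisfies a central limit theorem in total variation, with explicit centering and variance. If $\alpha\to\infty$, at any speed, extinctions become independent in total variation. The probability of feasibility is then $\exp(-e^{1/2+\bar\rho}\,n\,\Phi(-\alpha))+o(1)$, where $\bar\rho$ is the mean of the profile and $\Phi$ is the normal distribution function.
\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Lotka-Volterra systems and surviving species}
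Let $x_k(t)$ be the abundance of species $k\in[n]=\{1,\dots,n\}$ in a community governed by the Lotka-Volterra (LV) equations
\begin{equation}\label{eq:LV}
\frac{dx_k}{dt}=x_k\Big(1-x_k+\sum_{\ell\in[n]}B_{k\ell}x_\ell\Big)\,.
\end{equation}
If the interactions are not too strong, all positive solutions converge to the same equilibrium $\bx^*\ge0$. The outcome of main ecological interest is the set of surviving species
$$
\Surv=\{k\in[n]:\ x_k^*>0\}\,.
$$
Its cardinality is the species richness, and the equilibrium is \emph{feasible} when $\Surv=[n]$. For a random matrix $B$, the set $\Surv$ is random. The purpose of this article is to find its law.

\subsection*{Interaction matrix with a covariance profile}
We work with the model of Clenet, El Ferchichi and Najim \cite{CEN}:
\begin{equation}\label{eq:model}
B=W+\frac\mu n\one\one^\T\,,\qquad W=\frac{A}{\alpha_n\sqrt n}\,.
\end{equation}
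The diagonal entries $A_{ii}$ and the pairs $(A_{ij},A_{ji})_{i<j}$ are independent and Gaussian. Each entry is $\mathcal N(0,1)$, and $\cov(A_{ij},A_{ji})=\rho_{ij}\in[-1,1]$ may depend on $n$. A negative $\rho_{ij}$ favours a predator-prey relation between $i$ and $j$, and a positive one favours competition or mutualism. The profile $(\rho_{ij})$ thus encodes an arrangement of interaction types. A constant profile gives the elliptic model.

\subsection*{Presentation of the main results}
Two regimes are treated in \cite{CEN}. For $\alpha_n\to\infty$, feasibility is shown to appear at $\alpha_n\sim\sqrt{2\log n}$ whatever the profile. For the elliptic model with fixed $\alpha>\sqrt{2(1+\rho)}$, global stability is proved, and the estimation of $|\Surv|$ is stated as an open problem. We treat both regimes at once, under Assumption \eqref{eq:H} below. This assumption consists of a profile version of the stability condition of \cite{CEN} and of a non-degeneracy condition.

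\subsubsection*{The law of the equilibrium}
Bunin \cite{Bunin} and Galla \cite{Galla} predicted by methods of statistical physics that a typical abundance is a truncated Gaussian variable. Convergence of the empirical measure of $\bx^*$ has since been proved by Approximate Message Passing (AMP): see Akjouj et al. \cite{AHMN} and Hachem \cite{Hachem} for symmetric matrices, and Gueddari et al. \cite{GHN1} for elliptic ones. The last article is the closest to ours. It allows general growth rates and also shows that a fixed number of abundances are asymptotically independent. An AMP theory for matrices with profiles is developed in \cite{GHN2}.

Theorem \ref{th:equilibrium} describes the $n$ components jointly, in total variation. In particular, every property that holds with high probability for $n$ independent cavity variables holds with high probability for the true equilibrium, and conversely.

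\subsubsection*{The surviving species}
As pointed out in \cite[Remark 3.6]{GHN1}, convergence of the empirical measure does not give the limit of $|\Surv|/n$, because it cannot tell a rare species from an extinct one. Serv\'an et al. \cite{Servan} obtained an exact binomial law for $|\Surv|$ when the growth rates are random and symmetric about zero, but \eqref{eq:LV} has no such symmetry.

Theorem \ref{th:survivors} gives the asymptotic law of $\Surv$ and, for bounded $\alpha_n$, a central limit theorem for $|\Surv|$. This settles the problem of \cite{CEN} on the whole parameter set where it is posed. To our knowledge, the fluctuations were unknown even for i.i.d. entries. The theorem also shows that the insensitivity to the profile found in \cite{CEN} goes far beyond the feasibility threshold. For instance, if the rows of the profile sum to zero, then no test based on $\Surv$ can asymptotically do better than chance at distinguishing the model from the i.i.d. one (Corollary \ref{cor:regular}).

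\subsubsection*{The feasibility window}
The threshold $\sqrt{2\log n}$ is due to Bizeul and Najim \cite{BN} in the i.i.d. case. Heuristics for the onset of extinctions can be found in \cite{BN,Jacquod}. Corollary \ref{cor:feasibility} describes the critical window. At this scale the correlations do matter: the number of extinctions is Poisson, and the profile multiplies its parameter by $e^{\bar\rho}$.

\subsubsection*{Method and scope}
We start from the Kac-Rice formula, which was used to count equilibria in \cite{FK} and, for LV systems at the exponential scale, in \cite{Ros}. Its use to compare a model with a planted one goes back at least to \cite{CFM,Huang}. We evaluate the Kac-Rice density up to a factor $1+o(1)$ at typical points, and we check that these points carry total mass one. No a priori information on $\bx^*$ is needed. The proof relies on Gaussian entries. It does not cover the range $(1+\rho)/\sqrt2<\alpha\le\sqrt{2(1+\rho)}$ of the elliptic model, where \cite{Bunin,Galla} still predict a unique stable equilibrium.

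\subsection*{Organisation of the article}
The results are stated in Section \ref{sec:results}. Theorem \ref{th:equilibrium} is proved in Section \ref{sec:equilibrium}, and Theorem \ref{th:survivors} and its corollaries in Section \ref{sec:survivors}. Two deterministic ingredients are deferred to Appendices \ref{app:cavity} and \ref{app:matching}.

\subsection*{Notations}
Products, quotients, powers and positive parts of vectors are componentwise. We write $[\bff]$ for the diagonal matrix with diagonal $\bff$, and we set $\langle\bff\rangle=\frac1n\sum_if_i$ and $\bu=\one/\sqrt n$. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. For a matrix $Y$, we denote by $Y_S$ the principal submatrix indexed by $S$, and by $\lambda(Y)$ the largest eigenvalue of $(Y+Y^\T)/2$. With the convention $\rho_{ii}=0$, let
$$
\sigma=\frac1{\alpha_n}\,,\quad R=\Big(\frac{\rho_{ij}}n\Big)\,,\quad T=\sigma^2R\,,\quad \bar\rho_i=\frac1n\sum_j\rho_{ij}\,,\quad\bar\rho=\frac1n\sum_i\bar\rho_i\,.
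$$
The variable $Z$ is $\mathcal N(0,1)$, with distribution function $\Phi$. The index $n$ is usually omitted, and ``w.h.p.'' means with probability tending to one.

\section{Main results: Equilibrium, surviving species and feasibility}\label{sec:results}

\subsection{The equilibrium and the cavity equations}
Throughout the article we assume that there is $\delta\in(0,1)$ such that, for all large $n$,
\begin{equation}\label{eq:H}\tag{H}
\sqrt{2\big(1+\max_i\bar\rho_i\big)}\le(1-\delta)\,\alpha_n\qquad\text{and}\qquad\lambda_{\min}(R)\ge-1+\delta\,.
\end{equation}
Neither $\alpha_n$ nor the profile needs to converge. The second condition holds whenever $|\rho_{ij}|\le1-\delta$, and it excludes the antisymmetric model. For the elliptic model with fixed $\alpha$, \eqref{eq:H} means $\rho\in(-1,1]$ and $\alpha>\sqrt{2(1+\rho)}$. The letters $c,C$ denote positive constants depending only on $\delta$.

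We recall the theorem of Takeuchi and Adachi \cite[Section 3.2]{Takeuchi}. If $\lambda(B)<1$, then for every $\br\in\R^n$ the equation $\bz=\br+B\bz_+$ has exactly one solution. For $\br=\one$, the vector $\bx^*=\bz_+$ attracts all positive solutions of \eqref{eq:LV}. Thus $z_k$ is the abundance of species $k$ if it survives, and its invasion growth rate otherwise. If $\lambda(B)\ge1$, we set $\bz=0$.

For a symmetric matrix with independent $\mathcal N(0,b_{ij}^2)$ entries and $\varepsilon\in(0,\frac12]$, the expected norm is at most $2(1+\varepsilon)\max_i(\sum_jb_{ij}^2)^{1/2}+C_\varepsilon\max|b_{ij}|\sqrt{\log n}$, see \cite[Theorem 1.1]{BvH}. For $(W+W^\T)/2$ we have $\sum_jb_{ij}^2=\sigma^2(1+\bar\rho_i+\frac1n)/2$. Gaussian concentration and \eqref{eq:H} therefore give
\begin{equation}\label{eq:stable}
\PP\{\lambda(W)\le1-3\delta/4\}\xrightarrow[n\to\infty]{}1\,.
\end{equation}

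\begin{remarque}[The mean plays no role]\label{rem:mu}
Suppose that $\lambda(W)<1$ and $\lambda(B)<1$. Let $\bz=\one+W\bz_+$ and $\bx=\bz_+$, which is nonzero. Then $0<\bx^\T(I-B)\bx=n\langle\bx\rangle(1-\mu\langle\bx\rangle)$, and $\bz/(1-\mu\langle\bx\rangle)$ solves the equation associated with $B$. So $\mu$ rescales the equilibrium and leaves $\Surv$ unchanged.

We take $\mu=0$ unless otherwise stated. The results on $\Surv$ remain true as soon as $\lambda(B)<1$ w.h.p. This covers $\mu\le0$, any fixed $\mu<1$ if $\alpha_n\to\infty$, and the admissible set of \cite[Proposition 2.3]{CEN}.
\end{remarque}

For $\Delta>0$, set $\phi=\Phi(\Delta)$ and $w_k=\E(\Delta+Z)_+^k$.

\begin{prop}[Cavity equations]\label{prop:cavity}
Under \eqref{eq:H}, there is a unique pair $(\Delta,\bmm)$ in $(0,\infty)\times(0,\infty)^n$ such that
\begin{equation}\label{eq:cavity}
\frac1{m_i}=1-\frac{\phi}{\alpha^2n}\sum_j\rho_{ij}m_j\quad(i\in[n])\,,\qquad w_2\,\langle\bmm^2\rangle=\alpha^2\,.
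\end{equation}
\end{prop}

From now on $\phi$ and $w_k$ are evaluated at this $\Delta$. We also set
\begin{gather*}
K=[\bmm]T[\bmm]\,,\qquad K_+=K(I+w_2K)^{-1}\,,\qquad K_-=K(I-\phi K)^{-1}\,,\qquad\bpi=\frac{\bmm^2}{\sqrt n\langle\bmm^2\rangle}\,,\\
\psi=\Delta\Phi'(\Delta)\,,\qquad\Lambda=1-\frac\phi{w_2}+\psi\,\bpi^\T K_-\bu\,,\qquad\tau=\frac12-\phi^2\,\bu^\T K_+\bu\,.
\end{gather*}
By Lemma \ref{lem:det} below, the inverses exist and $c\le\Lambda\le C$.

\subsection{The law of the equilibrium}
Define the \emph{cavity field} $\bxi^*\in\R^n$ by the one-to-one change of variables
\begin{equation}\label{eq:field}
z_i=\begin{cases}m_i(1+\xi_i^*/\Delta)&\text{if }\xi^*_i>-\Delta\,,\\ 1+\xi_i^*/\Delta&\text{otherwise.}\end{cases}
\end{equation}
Then $\bx^*=\bmm(\Delta+\bxi^*)_+/\Delta$ and $\Surv=\{i:\xi_i^*>-\Delta\}$.

For $\bxi\in\R^n$, let $S=\{i:\xi_i>-\Delta\}$, let $\bD$ be the indicator vector of $S$, and let $\bet=(\Delta+\bxi)_+$. The vectors
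$$
\bd=\bD-\phi\one\,,\qquad\ba=\bet\bxi-\phi\one\,,\qquad\by=\frac{\bet^2}{w_2}-\one\,,\qquad\bh=\frac{\bxi^2-\one}2
$$
are centered when $\bxi\sim\mathcal N(0,I_n)$. With $t=\bpi^\T\by$ and $\ell=\bu^\T(\bh-\phi K_+\ba)$, define
\begin{equation}\label{eq:L}
L(\bxi)=\Lambda\sqrt{\frac{\det(I-\phi K)}{\det(I+w_2K)}}\ \exp\Big(\frac12\ba^\T K_+\ba-\frac12\bd^\T K_-\bd+t\ell-\frac\tau2t^2\Big)\,.
\end{equation}

We say that a law $\mathsf P_n$ has \emph{asymptotic density} $L_n$ with respect to a law $\mathsf Q_n$ if $\log L_n$ is tight under $\mathsf Q_n$ and
$$
\lim_{M\to\infty}\ \limsup_{n\to\infty}\ \big\|\mathsf P_n-(L_n\wedge M)\,\mathsf Q_n\big\|_{\mathrm{TV}}=0\,.
$$
The two sequences are then mutually contiguous: for any events $E_n$, $\mathsf P_n(E_n)\to0$ if and only if $\mathsf Q_n(E_n)\to0$.

\begin{theo}[Law of the equilibrium]\label{th:equilibrium}
Assume \eqref{eq:H}. The law of $\bxi^*$ has asymptotic density $L$ with respect to $\mathcal N(0,I_n)$.
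\end{theo}

Contiguity and Chebyshev's inequality immediately give
$$
\frac{|\Surv|}n=\phi+O_P(n^{-\frac12})\,,\quad\langle\bx^*\rangle=\frac{w_1\langle\bmm\rangle}\Delta+O_P(n^{-\frac12})\,,\quad\langle(\bx^*)^2\rangle=\frac{\alpha^2}{\Delta^2}+O_P(n^{-\frac12})\,.
$$
In the elliptic model, after the rescaling of Remark \ref{rem:mu}, these are the equations of Bunin and Galla as stated in \cite[Section 2.3]{CEN}. The auxiliary unknown there is $\phi\, m_1/\alpha$.

\subsection{The surviving species}
Let $\mathrm{Ber}(\phi)^{\otimes n}$ be the law of a subset of $[n]$ which contains each point independently with probability $\phi$. Set $v=\phi(1-\phi)$ and
\begin{gather*}
\bb=\frac\psi{2\Lambda}\Big(\frac1\phi I+2K_-\Big)\bpi\,,\qquad
\nu=\frac{\psi^2}{4\Lambda^2}\Big\{\Big(\frac{w_4}{w_2^2}-\frac1\phi\Big)\|\bpi\|^2+4\bpi^\T K_-\bpi\Big\}\,,\\
\bb_\perp=\bb-(\bu^\T\bb)\bu\,,\qquad\Sigma_0^2=v(1-\bu^\T\bb)^2+\nu\,,\qquad\Sigma^2=\Sigma_0^2+v\|\bb_\perp\|^2\,.
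\end{gather*}
We shall see that $cv\le\Sigma_0^2\le\Sigma^2\le Cv$.

\begin{theo}[Law of the surviving species]\label{th:survivors}
Assume \eqref{eq:H}.
\begin{enumerate}
\item With respect to $\mathrm{Ber}(\phi)^{\otimes n}$, the law of $\Surv$ has asymptotic density
$$
L'(\bd)=\frac{\sqrt v}{\Sigma_0}\exp\bigg(\frac{(\bu^\T\bd)^2}{2v}-\frac{(\bu^\T\bd+\bb_\perp^\T\bd)^2}{2\Sigma_0^2}\bigg)\,.
$$
\item If $(\alpha_n)$ is bounded, then
$$
\sum_{k\in\mathbb Z}\bigg|\PP\{|\Surv|=k\}-\frac1{\Sigma\sqrt{2\pi n}}\exp\Big(-\frac{(k-n\phi)^2}{2n\Sigma^2}\Big)\bigg|\xrightarrow[n\to\infty]{}0\,.
$$
\item If $\alpha_n\to\infty$, the total variation distance between the law of $\Surv$ and $\mathrm{Ber}(\phi)^{\otimes n}$ tends to zero.
\end{enumerate}
\end{theo}

The density $L$ involves the whole matrix $K$, whereas $L'$ involves only two linear statistics. The interaction types of species $i$ multiply its abundance by $m_i$, but the reference survival probability $\phi$ is common to all species.

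\begin{cor}[Profiles with equal row means]\label{cor:regular}
Assume \eqref{eq:H} and $\bar\rho_i=\bar\rho$ for all $i$. Then $\Surv$ is at vanishing total variation distance from a uniformly chosen subset of cardinality $|\Surv|$. Two such profiles with the same $\bar\rho$ and the same $\alpha_n$ give laws of $\Surv$ at vanishing total variation distance. Moreover $\alpha=(w_2+\bar\rho\phi)/\sqrt{w_2}$ and
$$
\Sigma^2=v\Big(1-\frac\epsilon\phi-2\epsilon k\Big)^2+\epsilon^2\Big(\frac{w_4}{w_2^2}-\frac1\phi+4k\Big)\,,
$$
where $k=\bar\rho/(w_2-\bar\rho\phi)$ and $\epsilon=\frac12\Phi'(\Delta)/\big(w_1/w_2+k\Phi'(\Delta)\big)$.
\end{cor}

\subsection{Feasibility}

\begin{cor}[Critical window]\label{cor:feasibility}
Assume that $\alpha_n\to\infty$, that $\lambda_{\min}(R)\ge-1+\delta$, and that $\mu<1$ is fixed. Let $\zeta_n=e^{1/2+\bar\rho}\,n\,\Phi(-\alpha_n)$. Then
$$
\PP\{\bx=\one+B\bx\ \text{ has a positive solution}\}=e^{-\zeta_n}+o(1)\,.
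$$
If $\alpha_n^2=2\log n-\log(4\pi\log n)+2x+o(1)$ and $\bar\rho\to\rho$, the number of extinct species converges in law to a Poisson variable with parameter $e^{1/2+\rho-x}$.
\end{cor}

\section{The equilibrium: Proof of Theorem \ref{th:equilibrium}}\label{sec:equilibrium}

In this section $\bxi\sim\mathcal N(0,I_n)$ is independent of $A$. For vectors and matrices, $o_P$ and $O_P$ refer to the norm $\|\cdot\|$.

\subsection{Preliminary results}

\subsubsection*{Deterministic estimates}
Let $s_0=1/(1+\delta^2)<1$. The next lemma is proved in Appendix \ref{app:cavity}, together with Proposition \ref{prop:cavity}.

\begin{lemme}\label{lem:det}
\begin{enumerate}
\item For $\bp\in[0,1]^n$, the equation $1/\bg=\one-T(\bp\bg)$ has a unique solution $\bg=\bg(\bp)>0$ such that $\sigma^2\langle\bp\bg^2\rangle\le1$. It is smooth in $\bp$, with $c\le g_i\le C$ and $\sigma^2\langle\bp\bg^2\rangle\le s_0$. If $\sigma^2\langle\bp\,\bg(\bp')^2\rangle\le1$, then
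\begin{equation}\label{eq:stab}
\|\bg(\bp)-\bg(\bp')\|_\infty\le C\,\big\|T\big((\bp-\bp')\bg(\bp')\big)\big\|_\infty\,.
\end{equation}
\item We have $\bmm=\bg(\phi\one)=\one+\phi K\one$, $\sigma\le C$ and $c\le\Delta\le C/\sigma$. Both $\sigma^2w_2$ and $\Lambda$ lie in $[c,C]$. Moreover
$$
\|\phi K\|_F\le s_0\,,\qquad\|w_2K\|_F\le1\,,\qquad I+w_2K\ge cI\,,
$$
and the entries of $K$ and $K_\pm$ are bounded by $C\sigma^2/n$.
\item Fix the profile and $\sigma_1\in(0,\sigma)$. As functions of the interaction strength on $[\sigma_1,\sigma]$, $\Delta$ and the $m_i$ are Lipschitz, with a constant depending only on $\delta$ and $\sigma_1$.
\end{enumerate}
\end{lemme}

Since $\tr K=0$, both determinants in \eqref{eq:L} lie in $[c,C]$.

\subsubsection*{The matching polynomial}
For $S\subset[n]$, let $\M(S)=\E\det(I-W_S)$. In the expansion of the determinant, only involutions have a nonzero expectation. So, as in \cite{GG}, $\M(S)$ is the sum over all partial matchings of $S$ of the products $\prod_{\{i,j\}}(-T_{ij})$. With $\bg=\bg(\bp)$, define
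$$
\Psi(\bp)=\sum_ip_i(g_i-1-\log g_i)-\frac12(\bp\bg)^\T T(\bp\bg)\,.
$$
The right-hand side is stationary in $\bg$, whence $\partial_i\Psi(\bp)=-\log g_i(\bp)$. The following lemma is proved in Appendix \ref{app:matching}.

\begin{lemme}\label{lem:matching}
Let $\bD$ be the indicator vector of $S$, $\bs\chi=\bD\bg(\bD)$ and $F^S=[\bs\chi]T[\bs\chi]$. Uniformly in $S\subset[n]$,
$$
\M(S)=(1+o(1))\,e^{\Psi(\bD)}\det(I-F^S)^{-1/2}\,.
$$
\end{lemme}

Here $\tr F^S=0$ and $\|F^S\|_F\le s_0$, so this determinant also lies in $[c,C]$.

\subsubsection*{Averaging and invariance}
Call \emph{flat} a deterministic matrix with entries $O(1/n)$. Call \emph{noise} a vector $(f_n(\xi_i))_{i\in[n]}$ whose entries are centered and have moments of every order bounded in $n$. The matrices $\sigma^{-2}K$, $\sigma^{-2}K_\pm$ and $\bu\bpi^\T$ are flat, and so are products of flat matrices. The vectors $\bd$, $\sigma\ba$, $\by$ and $\bh$ are noises. These normalizations make all estimates uniform as $\sigma\to0$.

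\begin{lemme}\label{lem:avg}
If $P,P'$ are flat and $\bff,\bff',\bff''$ are noises, then $\|P\bff\|=O_P(1)$, $\|P\bff\|_\infty=O_P(n^{-2/5})$ and
$$
\|P[\bff']P'\bff\|+\big|(P\bff)^\T[\bff']P'\bff''\big|=O_P(n^{-1/2})\,.
$$
For fixed $j\geq1$, we also have $\tr\big(P[\one+\bff]\big)^j=\tr P^j+o_P(1)$.
\end{lemme}

\begin{proof}
The first two bounds follow from $\E(P\bff)_i^2=O(n^{-1})$ and $\E(P\bff)_i^{10}=O(n^{-5})$. For the next two, expand the second moments. A term vanishes unless each index carried by a noise appears at least twice. This leaves $O(n^3)$ terms of size $O(n^{-4})$.

In the trace, the terms with a repeated index contribute $O(1/n)$ in $L^1$. The other terms have the same expectation as in $\tr P^j$. Their sum has variance $O(1/n)$, since terms with disjoint indices are independent.
\end{proof}

The next lemma is a simple case of Rotar's invariance principle \cite{Rotar}.

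\begin{lemme}\label{lem:lindeberg}
Let $(X_i)_{i\le n}$ and $(X_i')_{i\le n}$ be two i.i.d. families of centered vectors of fixed dimension. Their laws may depend on $n$, but they have the same covariance and bounded moments. Let $Q(X)$ be a vector of finitely many quadratic forms $\sum_{i,j}X_i^\T P_{ij}X_j$ with $\|P_{ij}\|=O(1/n)$. Then $Q(X)=O_P(1)$, and $\E f(Q(X))-\E f(Q(X'))\to0$ uniformly over functions $f$ with given supremum and Lipschitz bounds.
\end{lemme}

\begin{proof}
The second moment of $Q(X)$ is bounded. The diagonal parts concentrate around the same mean. By mollification we may assume that $f$ has three bounded derivatives. In the off-diagonal parts, replace $X_i$ by $X_i'$ one index at a time. These parts are affine in $X_i$, with a coefficient that is independent of $X_i$ and has third absolute moment $O(n^{-3/2})$. By Taylor's formula, each replacement costs $O(n^{-3/2})$.
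\end{proof}

In particular $\log L=O_P(1)$.

\subsection{The Kac-Rice formula and the strategy of proof}
Set
$$
\hat\bx=\bmm\bet\,,\qquad\bq=\bxi+(\bmm-\one)\bet=\bxi+\phi[\bet]K\one\,.
$$
If $\bz$ corresponds to $\bxi$ through \eqref{eq:field}, then $\bz_+=\hat\bx/\Delta$ and $\bz-\one=\bq/\Delta$. The equilibrium equation thus reads $W\hat\bx=\bq$. Given $\bxi$, the vector $W\hat\bx$ is centered Gaussian with covariance
$$
\Gamma=\kappa I+[\bet]K[\bet]\,,\qquad\kappa=\sigma^2\langle\hat\bx^2\rangle=1+\frac t{\sqrt n}\,.
$$
If $S\ne\emptyset$, then $\|[\bet]K[\bet]\|_F<\kappa$ because $K$ has zero diagonal, so $\Gamma$ is invertible. By Gaussian regression, the law of $W$ conditioned on $W\hat\bx=\bq$ is that of the \emph{planted matrix}
\begin{equation}\label{eq:planted}
\Wh=W+\mathcal E\big(\Gamma^{-1}(\bq-W\hat\bx)\big)\,,\qquad\mathcal E(\bth)=\frac{\sigma^2}n\bth\hat\bx^\T+[\hat\bx]T[\bth]\,.
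\end{equation}
Let
$$
X=\det(I-\Wh_S)\prod_{i\in S}m_i\,,\qquad\Upsilon=(\det\Gamma)^{-1/2}\exp\Big(\frac12\|\bxi\|^2-\frac12\bq^\T\Gamma^{-1}\bq\Big)\,.
$$
On the negligible event $S=\emptyset$, we set $\Upsilon=0$ and $\Wh=W$.

\begin{lemme}\label{lem:KR}
For every measurable $f\ge0$ such that $f(Y,\cdot)=0$ when $\lambda(Y)\ge1$,
$$
\E f(W,\bxi^*)\ \ge\ \E\big[\Upsilon X f(\Wh,\bxi)\big]\,.
$$
\end{lemme}

\begin{proof}
We work in the variable $\bz$. If $\lambda(W)<1$, the map $\bz\mapsto\bz-W\bz_+$ is a piecewise linear homeomorphism of $\R^n$. Its Jacobian is $\det(I-W_S)>0$, where $S=\{i:z_i>0\}$. Denote its inverse by $\bz(W,\cdot)$.

Let $\Omega$ be the open set of pairs $(Y,\bz)$ such that $\lambda(Y)<1$, $\bz_+\neq0$ and all $z_i\ne0$. Let $f$ be continuous with compact support in $\Omega$, and let $p_{\bz}$ be the density of $W\bz_+$. Integrating against a test function of $\br$ and changing variables, we get for almost every $\br$
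$$
\E f(W,\bz(W,\br))=\int p_{\bz}(\bz-\br)\,\E\big[f(W,\bz)\det(I-W_S)\,\big|\,W\bz_+=\bz-\br\big]\,d\bz\,.
$$
Both sides are continuous in $\br$, so the identity holds at $\br=\one$. It is an equality of measures on $\Omega$, and discarding the complement of $\Omega$ gives an inequality for all $f$ as in the statement. Finally $d\bz=\Delta^{-n}\prod_{i\in S}m_i\,d\bxi$, and $p_{\bz}(\bz-\one)$ equals $\Delta^n\Upsilon$ times the standard Gaussian density at $\bxi$.
\end{proof}

The proof of the theorem has three steps. We first show that
\begin{equation}\label{eq:main}
\Upsilon\,\E[X\mid\bxi]=(1+o_P(1))\,L\,.
\end{equation}
This is the product of Lemmas \ref{lem:gauss}, \ref{lem:MS} and \ref{lem:conddet}. We then show that $\lambda(\Wh)$ stays below $1$, so that Lemma \ref{lem:KR} turns \eqref{eq:main} into a lower bound on the law of $\bxi^*$. We finally check that this lower bound has total mass one.

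\subsection{The Gaussian factor}

\begin{lemme}\label{lem:gauss}
We have $\Gamma\ge cI$ w.h.p., $\|\Gamma-I\|_F=O_P(1)$, $\Gamma^{-1}\bq=\bxi+O_P(1)$, and
$$
\log\Upsilon=-\frac12\log\det(I+w_2K)-\frac{\phi^2}2\one^\T K\one+\frac12\ba^\T K_+\ba+t\ell-\frac\tau2t^2+o_P(1)\,.
$$
\end{lemme}

\begin{proof}
We have $\|\Gamma-I\|_F\le|t|+\kappa=O_P(1)$. The symmetric matrices $\kappa^{-1}[\bet]K[\bet]$ and $w_2K$ have zero trace and Frobenius norm at most $1$. Associate with each the measure $\sum_j\lambda_j^2\delta_{\lambda_j}$ built on its eigenvalues. By Lemma \ref{lem:avg}, the moments of these two measures differ by $o_P(1)$. The same then holds for the integral of any continuous function on $[-1,1]$. A function supported near $-1$ shows that $\Gamma\ge cI$ w.h.p. The function $(\log(1+x)-x)/x^2$, modified near $-1$, then gives
$$
\log\det\Gamma=n\log\kappa+\log\det(I+w_2K)+o_P(1)\,.
$$

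Next, $\bq=\Gamma\bxi-\be$ with $\be=[\bxi]\,t\bu+[\bet]K\ba$. Using $\bet\bxi=\ba+\phi\one$, we obtain the exact identity
$$
\bq^\T\Gamma^{-1}\bq=(2-\kappa)\|\bxi\|^2+\phi^2\one^\T K\one-\ba^\T K\ba+\be^\T\Gamma^{-1}\be\,.
$$
Let $\bk=\phi t\bu+w_2K\ba$ and $\bo=\be-[\bet]K_+\bk$. Each of the vectors $t\bu$, $\sigma^{-1}K\ba$ and $\sigma^{-1}K_+\bk$ is a sum of at most two terms of the form $P\bff$. When $[\bxi^2]$, $[\sigma\bet\bxi]$ or $[\sigma^2\bet^2]$ stands between two such vectors, or between a flat matrix and such a vector, Lemma \ref{lem:avg} allows us to replace it by its mean. Hence $\be$ and $\bo$ are $O_P(1)$, which gives $\Gamma^{-1}\bq=\bxi+O_P(1)$. In the same way,
$$
\sigma^{-1}K[\bet]\bo=\sigma^{-1}K(\bk-w_2K_+\bk)+O_P(n^{-1/2})=\sigma^{-1}K_+\bk+O_P(n^{-1/2})\,.
$$
Since $\|\sigma\bet\|_\infty=O_P(\sqrt{\log n})$, it follows that $\Gamma\bo=\be+o_P(1)$. Therefore
\begin{align*}
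\be^\T\Gamma^{-1}\be&=\be^\T\bo+o_P(1)=t^2+2\phi t\,\bu^\T K\ba+w_2\|K\ba\|^2-\bk^\T K_+\bk+o_P(1)\\
&=\big(\tfrac12+\tau\big)t^2+2\phi t\,\bu^\T K_+\ba+\ba^\T(K-K_+)\ba+o_P(1)\,,
\end{align*}
where we used $w_2KK_+=K-K_+$. It remains to add
$$
\tfrac12(\kappa-1)\|\bxi\|^2-\tfrac n2\log\kappa=t\,\bu^\T\bh+\tfrac14t^2+o_P(1)\,.\qedhere
$$
\end{proof}

\subsection{The determinant}

\begin{lemme}\label{lem:MS}
For the random set $S=\{i:\xi_i>-\Delta\}$,
$$
\M(S)\prod_{i\in S}m_i=\det(I-\phi K)^{-1/2}\exp\Big(\frac{\phi^2}2\one^\T K\one-\frac12\bd^\T K_-\bd+o_P(1)\Big)\,.
$$
For $J\subset S$ and $n$ large, the ratio $r_J=\M(S\setminus J)/\M(S)$ satisfies $|r_J|\le C^{|J|}$. For fixed $k$, we have $\max_{|J|=k}|r_J-\prod_{i\in J}m_i|=o_P(1)$.
\end{lemme}

\begin{proof}
Write $\bg(\bD)=\bmm(\one+\bep)$. We have $\sigma^2\langle\bD\bmm^2\rangle\le s_0+o_P(1)$, so \eqref{eq:stab} and Lemma \ref{lem:avg} give $\|\bep\|_\infty=O_P(n^{-2/5})$. Thus $\|\bep^2\|$ and $\sum_i|\epsilon_i|^3$ are $o_P(1)$.

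Let $\tilde\bd=\bd+\bD\bep$. Subtracting the equations for $\bg(\bD)$ and $\bmm$ yields $\bep/(\one+\bep)=K\tilde\bd$. Hence $(I-K[\bD])\bep=K\bd+o_P(1)$. By Lemma \ref{lem:avg}, the vector $K_-\bd$ satisfies the same approximate equation. The inverse of $I-K[\bD]$ is bounded w.h.p., because $\|[\bD]K[\bD]\|_F\le s_0+o_P(1)$. So $\bep=K_-\bd+o_P(1)$.

From $\bmm=\one+\phi K\one$ and $\bD(\one+\bep)=\phi\one+\tilde\bd$ we get exactly
$$
\Psi(\bD)+\sum_{i\in S}\log m_i-\frac{\phi^2}2\one^\T K\one=\sum_{i\in S}\big(\epsilon_i-\log(1+\epsilon_i)\big)-\frac12\tilde\bd^\T K\tilde\bd\,.
$$
The sum on the right is $\frac12\bep^\T[\bD]\bep+o_P(1)$. Since $K\tilde\bd=\bep+o_P(1)$,
$$
\tilde\bd^\T K\tilde\bd=\bd^\T K\bd+(K\bd)^\T[\bD]\bep+\bep^\T[\bD]\bep+o_P(1)\,.
$$
By Lemma \ref{lem:avg}, the right-hand side of the exact identity is therefore $-\frac12\bd^\T(K+\phi KK_-)\bd+o_P(1)$, and $K+\phi KK_-=K_-$.

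Moreover $\tr(F^S)^j=\tr(\phi K)^j+o_P(1)$ for each $j$, and both traces are bounded by $s_0^j$. So $\det(I-F^S)=\det(I-\phi K)+o_P(1)$, and Lemma \ref{lem:matching} gives the first claim.

For the ratios, apply Lemma \ref{lem:matching} to $S$ and $S\setminus J$, and integrate $\partial_i\Psi=-\log g_i(\bp)$ along the segment joining their indicator vectors. This gives $|r_J|\le C^{|J|}$. On that segment, \eqref{eq:stab} yields $\|\bg(\bp)-\bg(\bD)\|_\infty\le C|J|/n$. For fixed $|J|$, it follows that $\|F^S-F^{S\setminus J}\|_F=O(n^{-1/2})$. Hence $r_J=(1+o(1))\prod_{i\in J}g_i(\bD)$ uniformly, which proves the last claim.
\end{proof}

\begin{lemme}\label{lem:conddet}
We have $\E[\det(I-\Wh_S)\mid\bxi]=\M(S)\big(\Lambda\det(I-\phi K)+o_P(1)\big)$.
\end{lemme}

\begin{proof}
\emph{Step 1: an exact expansion.} Let $\bxi'\sim\mathcal N(0,I_n)$ be independent of everything else, and let $\bth=\Gamma^{-1}\bq+\mathrm i\,\Gamma^{-1/2}\bxi'$, where $\mathrm i^2=-1$. Given $\bxi$, the vector $\bxi''=\Gamma^{-1/2}W\hat\bx$ is standard Gaussian and independent of $\Wh$. Moreover
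$$
W+\mathcal E(\bth)=\Wh+\mathcal E\big(\Gamma^{-1/2}(\bxi''+\mathrm i\bxi')\big)\,.
$$
The mean of a polynomial in $\bxi''+\mathrm i\bxi'$ is its value at $0$. We may therefore replace $\Wh$ by $W+\mathcal E(\bth)$, in which $W$ is independent of the perturbation.

Expand the determinant in minors of $\mathcal E(\bth)$. The law of $W$ is invariant under conjugation by diagonal sign matrices, so the non-principal minors of $I-W$ have mean zero. Hence
$$
\frac{\E[\det(I-\Wh_S)\mid\bxi]}{\M(S)}=\sum_{k=0}^n\E[\mathcal D_k(\bth)\mid\bxi]\,,\qquad\mathcal D_k(\bth)=\sum_{J\subset S,\,|J|=k}r_J\det\big(-\mathcal E(\bth)_J\big)\,.
$$

\emph{Step 2: a law of large numbers.} For any $\bth\in\mathbb C^n$, we have $|\mathcal E(\bth)_{ij}|\le\sigma f_if_j/n$ with $f_i^2=|\theta_i|^2+\sigma^2\hat x_i^2$. Hadamard's inequality gives
\begin{equation}\label{eq:hadamard}
\sum_{|J|=k}|\det\mathcal E(\bth)_J|\le k^{k/2}\Big(\frac\sigma n\Big)^k\sum_{|J|=k}\prod_{i\in J}f_i^2\le\frac{C^kk^{k/2}}{k!}\Big(\kappa+\frac{\|\bth\|^2}n\Big)^k.
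\end{equation}
We have $\E(\|\bxi'\|^2/n)^k\le3^k$ for $k\le n$. By Lemma \ref{lem:gauss}, the series of Step 1 is thus w.h.p. dominated by the summable sequence $C^kk^{k/2}/k!$. It suffices to treat each $k$ separately.

Let $\bth_0=\bxi+\mathrm i\bxi'$. By Lemma \ref{lem:gauss}, $\E[\|\bth-\bth_0\|^2\mid\bxi]=O_P(1)$. The polynomial $\mathcal D_k$ is homogeneous of degree $k$. When $\kappa\le2$, \eqref{eq:hadamard} and Cauchy's estimate bound its gradient at $\bth$ by $C_kn^{-1/2}(\|\bth\|/\sqrt n)^{k-1}$. So we may replace $\bth$ by $\bth_0$, and then $r_J$ by $\prod_{i\in J}m_i$, at a cost $o_P(1)$.

The resulting sum is $\sum_{J\subset[n],\,|J|=k}\det(-N_J)$, where
$$
N=[\bD]\,\mathcal E(\bth_0)\,[\bD\bmm]=[\bs\vartheta]G[\bet]+[\bet]K[\bs\vartheta]\,,\qquad\bs\vartheta=\bD\bth_0\,,\quad G=\frac{\bu\bpi^\T}{w_2}\,.
$$
Its terms are $O(n^{-k})$ in $L^2$, and they are independent for disjoint sets $J$. Its variance is thus $O(1/n)$. Its expectation is at most $C^kk^{k/2}/k!$ in modulus, by the first inequality in \eqref{eq:hadamard} and independence. Altogether, the series of Step 1 equals $\E\det(I-N)+o_P(1)$.

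\emph{Step 3: the expectation.} Gaussian integration by parts gives
$$
\E\vartheta_i\eta_i=\phi\,,\qquad\E\eta_i^2=w_2\,,\qquad\E\vartheta_i^2=\E D_i(\xi_i^2-1)=-\psi\,.
$$
Expand each principal minor of $N$ over permutations, and each entry into its $G$ part and its $K$ part. Since $[\bs\vartheta]G[\bet]$ has rank one, the terms with two or more factors $G$ cancel. In the remaining terms every index $i$ carries the weight $\vartheta_i\eta_i$, with one exception: if there is a factor $G_{ij}$ with $i\ne j$, then $i$ carries $\vartheta_i^2$ and $j$ carries $\eta_j^2$.

Therefore $\E\det(I-N)$ is the part of $\det(I-\phi K-G')$ of degree at most one in $G'$, where $G'_{ii}=\phi G_{ii}$ and $G'_{ij}=-\psi w_2G_{ij}/\phi$ for $i\neq j$. Since $(I-\phi K)^{-1}=I+\phi K_-$ and $\bpi^\T\bu=1$,
$$
\E\det(I-N)=\det(I-\phi K)\big(1-\tr G'-\phi\tr(G'K_-)\big)=\det(I-\phi K)\big(\Lambda+O(1/n)\big)\,.\qedhere
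$$
\end{proof}

This establishes \eqref{eq:main}.

\subsection{Stability of the planted matrix}
Let $\mathcal G$ be the event $\{\lambda(\Wh)\le1-\delta/2\}$.

\begin{lemme}\label{lem:boot}
Suppose that $\PP(\mathcal G)\to1$. Then $\Upsilon\,\E[X1_{\mathcal G}\mid\bxi]=(1+o_P(1))L$, and $\lambda(\Wh)\le1-3\delta/4$ w.h.p.
\end{lemme}

\begin{proof}
We regularize the logarithm of the determinant, as is customary (see \cite{BBM}). Let $\varsigma_j$ be the singular values of $I-\Wh_S$, and set
$$
H=\sum_j\log\max(\varsigma_j,\delta/2)+\sum_{i\in S}\log m_i\,,\qquad\bar H=\E[H\mid\bxi]\,.
$$
Then $|X|\le e^H$, and $X=e^H$ on $\mathcal G$. Given $\bxi$, $H$ is a $(2\sqrt n/\delta)$-Lipschitz function of $\Wh$ for the Frobenius norm, and $\Wh$ is Gaussian with covariance at most $2\sigma^2/n$ times the identity. Gaussian concentration gives $\E[e^{\pm2(H-\bar H)}\mid\bxi]\le C$. Hence $H-\bar H=O_P(1)$ and
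$$
e^{\bar H}\le\E[e^H\mid\bxi]\le Ce^{\bar H}\,,\qquad\E[e^H1_{\mathcal G^c}\mid\bxi]\le Ce^{\bar H}\,\PP(\mathcal G^c\mid\bxi)^{1/2}\,.
$$
So $\E[X\mid\bxi]$ and $\E[X1_{\mathcal G}\mid\bxi]$ are both equal to $(1+o_P(1))\E[e^H\mid\bxi]$. With \eqref{eq:main}, this proves the first claim. It also shows that $\log(\Upsilon e^H)=O_P(1)$.

Let $\mathcal B$ be the event $\{1-3\delta/4<\lambda(\Wh)\le1-\delta/2\}$. Lemma \ref{lem:KR} and \eqref{eq:stable} give $\E[\Upsilon e^H1_{\mathcal B}]\to0$. Since $\log(\Upsilon e^H)$ is tight, $\PP(\mathcal B)\to0$.
\end{proof}

The conclusion of Lemma \ref{lem:boot} is stronger than its hypothesis. This allows a continuity argument in the interaction strength.

\begin{prop}\label{prop:planted}
Under \eqref{eq:H}, $\PP(\mathcal G)\to1$.
\end{prop}

\begin{proof}
We have $\E[\|(\Gamma^{-1}-I)W\hat\bx\|^2\mid\bxi]=\tr\Gamma^{-1}(\Gamma-I)^2$. By Lemma \ref{lem:gauss}, it follows that $\Gamma^{-1}(\bq-W\hat\bx)=\bxi-W\hat\bx+O_P(1)$. Also $\|\mathcal E(\bth)\|\le2\sigma\sqrt{\kappa/n}\,\|\bth\|$. With $\bar A=A/\sqrt n$ and $\bar\bx=\sigma\bmm(\Delta+\bxi)_+$, formula \eqref{eq:planted} becomes
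$$
\Wh=\sigma\Theta(\bar\bx)+o_P(1)\,,\qquad\Theta(\bar\bx)=\bar A+\frac1n(\bxi-\bar A\bar\bx)\bar\bx^\T+[\bar\bx]R[\bxi-\bar A\bar\bx]\,.
$$
W.h.p., $\|\bxi\|$ and $\|\bar\bx\|$ are at most $2\sqrt n$. Moreover $\|\bar A\|\le C$ w.h.p., since each triangular half of $A$ has independent entries. As $\|[\bff]R[\bff']\|\le\|\bff\|\|\bff'\|/n$, on this event $\|\Theta(\bar\bx)\|\le C_0$ for a constant $C_0$, and $\Theta$ is $Cn^{-1/2}$-Lipschitz on the ball of radius $2\sqrt n$.

Now keep $A$, $\bxi$ and the profile fixed, and let the strength vary in $(0,\sigma]$. Assumption \eqref{eq:H} remains true with the same $\delta$. For strengths at most $\sigma_1=1/(4C_0)$, the event $\mathcal G$ holds w.h.p. By Lemma \ref{lem:det}(3), there is $c_1>0$ such that two strengths in $[\sigma_1,\sigma]$ at distance at most $c_1$ give planted matrices at distance at most $\delta/4$ w.h.p.

Let $\sigma^{(j)}=\min(\sigma,\sigma_1+jc_1)$ for $j\geq0$. If $\mathcal G$ holds w.h.p. at $\sigma^{(j)}$, then $\lambda(\Wh)\le1-3\delta/4$ there w.h.p., by Lemma \ref{lem:boot}. So $\mathcal G$ holds w.h.p. at $\sigma^{(j+1)}$. Since $\sigma\le C$, a number of steps independent of $n$ leads to $\sigma$.
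\end{proof}

\subsection{Total mass and end of the proof}\label{sec:mass}
Let $\bc=\ba-\bd$ and $\omega=w_2+\phi$. Gaussian integration by parts shows that the covariance matrix of $(d_i,c_i,y_i,h_i)$ is
$$
\begin{pmatrix}
v&0&1-\phi&-\psi/2\\
0&\omega&2&\phi\\
1-\phi&2&w_4/w_2^2-1&\phi/w_2\\
-\psi/2&\phi&\phi/w_2&1/2
\end{pmatrix}.
$$
Consequently the vectors
$$
\by^\perp=\by-\frac1\phi\bd-\frac2\omega\bc\,,\qquad\bh^\perp=\bh+\frac\psi{2v}\bd-\frac\phi\omega\bc
$$
are uncorrelated with $(\bd,\bc)$. We regard $L$ as a function of $(\bd,\bc,\by^\perp,\bh^\perp)\in\R^{4n}$. Let $\mathsf Q$ be the centered Gaussian law on $\R^{4n}$ with the same covariance as this vector.

\begin{lemme}\label{lem:mass}
We have $\E_{\mathsf Q}L=1$ and $\E_{\mathsf Q}[L\log L]\le C$. Moreover $cv\le\Sigma_0^2\le\Sigma^2\le Cv$, and $\E_{\mathsf Q}[L\mid\bd]=L'(\bd)$ for every $\bd\in\R^n$.
\end{lemme}

\begin{proof}
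Write $L=L_0\cdot\Lambda e^{t\ell-\tau t^2/2}$, and let
$$
V=\omega(I+\omega K_-)=\omega(I+w_2K)(I-\phi K)^{-1}\,.
$$
Then $V^{-1}=\omega^{-1}I-K_+$, $VK_+=\omega K_-$ and $K_++\omega K_+K_-=K_-$. Completing the square shows that, for each $\bd$, $L_0$ is the density of $\mathcal N(\omega K_-\bd,V)$ with respect to $\mathcal N(0,\omega I)$ in the variable $\bc$.

So $\mathsf Q_0=L_0\mathsf Q$ is a probability measure. Under $\mathsf Q_0$, the vectors $\bd$ and $(\by^\perp,\bh^\perp)$ keep their laws, $\tilde\bc=\bc-\omega K_-\bd$ is $\mathcal N(0,V)$, and the three are independent. In these variables,
$$
t=\bpi^\T\Big(\by^\perp+\Big(\frac1\phi I+2K_-\Big)\bd+\frac2\omega\tilde\bc\Big)\,,\qquad
\ell=\bu^\T\Big(\bh^\perp-\frac\psi{2v}\bd+\phi V^{-1}\tilde\bc\Big)\,.
$$
The covariance matrix above then gives, under $\mathsf Q_0$,
\begin{gather*}
\var(\ell)=\tfrac12+\phi^2\bu^\T(V^{-1}-\omega^{-1}I)\bu=\tau\,,\qquad\cov(\bd,\ell)=-\tfrac\psi2\bu\,,\\
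\cov(t,\ell)=\frac\phi{w_2}-\psi\,\bpi^\T K_-\bu=1-\Lambda\,.
\end{gather*}

Choose linear coordinates $\bs\gamma$ in which $\mathsf Q_0$ is standard, and write $t=\hat{\bs t}^\T\bs\gamma$ and $\ell=\hat{\bs\ell}^\T\bs\gamma$. The map $\bs\gamma\mapsto\bs\gamma-t\hat{\bs\ell}$ has determinant $1-\cov(t,\ell)=\Lambda$, and its inverse is $\bs\gamma\mapsto\bs\gamma+\Lambda^{-1}t\hat{\bs\ell}$. By change of variables, the image of $\mathsf Q_0$ under this inverse is $\Lambda e^{t\ell-\tau t^2/2}\mathsf Q_0=L\mathsf Q$. Hence $\E_{\mathsf Q}L=1$.

In standardized coordinates, $L\mathsf Q$ is thus obtained from $\mathsf Q$ by two linear maps. The first sends $\bc/\sqrt\omega$ to $(I+\omega K_-)^{1/2}\bc/\sqrt\omega+\sqrt\omega K_-\bd$, and the second is the rank-one perturbation above. Lemma \ref{lem:det} gives $\|\omega K_-\|_F\le C$, $I+\omega K_-\ge cI$, $\|\hat{\bs t}\|+\|\hat{\bs\ell}\|\le C$ and $\Lambda\ge c$. So both maps and their inverses are within Frobenius distance $C$ of the identity. This bounds the relative entropy $\E_{\mathsf Q}[L\log L]$. It also shows that the covariance of $\bd$ under $L\mathsf Q$ lies between $cvI$ and $CvI$.

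Under $L\mathsf Q$, the vector $\bd$ has the law of $\bd-\frac\psi{2\Lambda}t\bu$ under $\mathsf Q_0$. By the formula for $t$, this is the law of
$$
\bd_0-(\bb^\T\bd_0+\sqrt\nu Z)\,\bu\,,\qquad\bd_0\sim\mathcal N(0,vI)\ \text{ independent of }Z\,.
$$
The component of $\bd$ orthogonal to $\bu$ therefore has the same law as under $\mathsf Q$. Given this component, $\bu^\T\bd$ is $\mathcal N(-\bb_\perp^\T\bd,\Sigma_0^2)$, and its unconditional variance is $\Sigma^2$. This yields the bounds on $\Sigma_0$ and $\Sigma$, and the identity $\E_{\mathsf Q}[L\mid\bd]=L'(\bd)$ for almost every $\bd$. The left-hand side is a partial Gaussian integral of the exponential of a quadratic form. Being finite for some $\bd$, it is finite and continuous everywhere, so the identity holds for all $\bd$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:equilibrium}]
Let $p(\bxi)=\Upsilon\,\E[X1_{\mathcal G}\mid\bxi]$ and fix $M\ge2$. By Lemma \ref{lem:KR}, the law of $\bxi^*$ dominates the measure $(p\wedge M)\,\mathcal N(0,I_n)$. By Lemma \ref{lem:boot} and Proposition \ref{prop:planted}, $\E|p\wedge M-L\wedge M|\to0$. Lemma \ref{lem:lindeberg}, applied to $(d_i,\sigma a_i,y_i,h_i)$, and Lemma \ref{lem:mass} give
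\begin{equation}\label{eq:mass}
\E[L\wedge M]=\E_{\mathsf Q}[L\wedge M]+o(1)\ge1-\frac C{\log M}-o(1)\,.
\end{equation}
The law of $\bxi^*$ has mass one. Its total variation distance to $(L\wedge M)\,\mathcal N(0,I_n)$ is therefore at most $C/\log M+o(1)$.
\end{proof}

\section{Surviving species: Proof of Theorem \ref{th:survivors}}\label{sec:survivors}

\subsection{Proof of the theorem}
By passing to subsequences, we may assume that $(\alpha_n)$ is bounded or tends to infinity. When $\bxi\sim\mathcal N(0,I_n)$, the set $S$ has law $\mathrm{Ber}(\phi)^{\otimes n}$. The bounds of Lemma \ref{lem:mass} give $\E|\log L'|\le C$. We claim that
\begin{equation}\label{eq:massprime}
\E[L'\wedge M]\le1+o(1)\,.
\end{equation}
If $(\alpha_n)$ is bounded, then $v\ge c$, and the claim follows from Lemma \ref{lem:lindeberg} and $\E_{\mathsf Q}L'=1$. If $\alpha_n\to\infty$, then $\Delta\to\infty$ and $v\sim\Phi'(\Delta)/\Delta$. Hence $\|\bb\|=O(\psi)\to0$ and $\nu/v=O(\psi^2/v)\to0$, so that $\Sigma_0^2/v\to1$. Since $\bu^\T\bd/\sqrt v=O_P(1)$ and $\bb_\perp^\T\bd/\sqrt v=o_P(1)$, we get $L'\to1$ in probability. This proves \eqref{eq:massprime}, and it also shows that item (3) follows from item (1).

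\subsubsection*{Proof of item (1)}
Let $L^\circ$ be the function $L$ evaluated at the true vector $\bd$ and at an independent Gaussian version of $(\bc,\by^\perp,\bh^\perp)$. By Lemma \ref{lem:mass}, $\E[L^\circ\mid\bd]=L'$. We show that
\begin{equation}\label{eq:replica}
\E\big(\E[L\wedge M\mid\bd]-\E[L^\circ\wedge M\mid\bd]\big)^2\xrightarrow[n\to\infty]{}0\,.
\end{equation}
Expand the square. Each of the three terms is of the form $\E[(L^1\wedge M)(L^2\wedge M)]$. Here $L^1$ and $L^2$ share the vector $\bd$ and use two conditionally independent copies of $(\bc,\by^\perp,\bh^\perp)$, each of them true or Gaussian.

The true variables $(c_i,y_i^\perp,h_i^\perp)$ are centered and uncorrelated with $d_i$, which takes only two values. They are therefore centered given $d_i$. So the two copies are uncorrelated, and the joint covariance of the two vectors $(d_i,\sigma a_i,y_i,h_i)$ is the same in the three terms. The moments of these vectors are bounded, because those of $(\psi/v)d_i$ are. Lemma \ref{lem:lindeberg} now gives \eqref{eq:replica}.

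By Jensen's inequality, $\E[L^\circ\wedge M\mid\bd]\le L'\wedge M$. By \eqref{eq:mass}, \eqref{eq:massprime} and \eqref{eq:replica}, the expectations of the two sides differ by at most $C/\log M+o(1)$. Using \eqref{eq:replica} once more,
$$
\E\big|\E[L\wedge M\mid\bd]-L'\wedge M\big|\le\frac C{\log M}+o(1)\,.
$$
By the proof of Theorem \ref{th:equilibrium}, the law of $\Surv$ is within $C/\log M+o(1)$ of the measure $\E[L\wedge M\mid\bd]\,\mathrm{Ber}(\phi)^{\otimes n}$. Item (1) follows.

\subsubsection*{Proof of item (2)}
Along a subsequence, $\phi$, $\Sigma_0$ and $\|\bb_\perp\|$ converge. We keep the same letters for the limits, except in the centering $n\phi$. Let $(k-n\phi)/\sqrt n\to x$. Given $|S|=k$, we have $\bu^\T\bd\to x$, and $\bb_\perp^\T\bd$ is the sum of the entries of $\bb_\perp$ over a uniform subset of size $k$. These entries sum to zero and are $O(n^{-1/2})$. By the central limit theorem for sampling without replacement \cite{Hajek}, this sum converges in law to $\mathcal N(0,v\|\bb_\perp\|^2)$, possibly degenerate. With the de Moivre-Laplace theorem, we obtain
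$$
\sqrt n\ \E\big[(L'\wedge M)1_{|S|=k}\big]\longrightarrow
\E\min\bigg\{\frac{e^{-(x+\sqrt v\|\bb_\perp\|Z)^2/(2\Sigma_0^2)}}{\Sigma_0\sqrt{2\pi}}\,,\ M\,\frac{e^{-x^2/(2v)}}{\sqrt{2\pi v}}\bigg\}\,,
$$
uniformly for $x$ in compact sets. As $M\to\infty$, the limit increases to the density of $\mathcal N(0,\Sigma^2)$ at $x$. By item (1), the sum in item (2) restricted to $|k-n\phi|\le x_0\sqrt n$ thus tends to zero for every $x_0$. The Gaussian weights outside this range have small total mass when $x_0$ is large. The same is then true of the law of $|\Surv|$, which completes the proof.\qed

\subsection{Proof of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor:regular}]
Here $T\one=\sigma^2\bar\rho\one$. The continuation that constructs $\bg(\phi\one)$ in Appendix \ref{app:cavity} therefore stays among constant vectors, and $\bmm$ is constant. Consequently $\bpi=\bu$, $K\bu=(\bar\rho/w_2)\bu$ and $m_i=1+\bar\rho\phi/w_2$. The system \eqref{eq:cavity} reduces to $\alpha=(w_2+\bar\rho\phi)/\sqrt{w_2}$.

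Further, $K_-\bu=k\bu$ and $\bb_\perp=0$. Since $w_2=\phi+\Delta w_1$, we have $\psi/(2\Lambda)=\epsilon$, which gives the formula for $\Sigma^2$. Finally $L'$ depends only on $|S|$, $n$, $\alpha$ and $\bar\rho$. Both statements on total variation then follow from Theorem \ref{th:survivors}(1).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:feasibility}]
Assumption \eqref{eq:H} holds, and $\lambda(B)\le\max(\mu,0)+\|W\|<1$ w.h.p. On this event, the linear equation has a positive solution if and only if $\Surv=[n]$. By Remark \ref{rem:mu} and Theorem \ref{th:survivors}(3), the number of extinct species is at vanishing total variation distance from a binomial variable with parameters $n$ and $1-\phi$.

By \eqref{eq:cavity}, $m_i=1+\sigma^2\phi\bar\rho_i+O(\sigma^4)$, so $w_2=\alpha^2-2\bar\rho+o(1)$. On the other hand, $w_2=\Delta^2+1+o(1)$. Thus $\Delta^2=\alpha^2-1-2\bar\rho+o(1)$, and
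$$
1-\phi=\Phi(-\Delta)=(1+o(1))\,e^{1/2+\bar\rho}\,\Phi(-\alpha)\,.
$$
Hence $\phi^n=e^{-\zeta_n(1+o(1))}=e^{-\zeta_n}+o(1)$. In the stated window $n\Phi(-\alpha_n)\to e^{-x}$, and the Poisson limit follows.
\end{proof}

\appendix

\section{Proof of Proposition \ref{prop:cavity} and Lemma \ref{lem:det}: the cavity equations}\label{app:cavity}

We have $1+\max_i\bar\rho_i\ge1+\bu^\T R\bu\ge\delta$, so \eqref{eq:H} implies $\sigma\le1/\delta$. The matrix $U=T+\sigma^2\bu\bu^\T$ has entries in $[0,2\sigma^2/n]$ and row sums $\sigma^2(1+\bar\rho_i)$. Hence $\sum_jU_{ij}^2\le(1-\delta)^2\sigma^2/n$, and
\begin{equation}\label{eq:U}
\|U\bff\|_\infty\le(1-\delta)\,\sigma\,\langle\bff^2\rangle^{1/2}\qquad(\bff\in\R^n)\,.
\end{equation}

\subsection{The vector equation}
Let $\bg>0$ solve $1/\bg=\one-T(\bp\bg)$, with $s=\sigma^2\langle\bp\bg^2\rangle\le1$. Set $\beta=\sigma^2\langle\bp\bg\rangle$, so that $\beta\le\sigma$. The equation reads $1/\bg=(1+\beta)\one-U(\bp\bg)$, and \eqref{eq:U} gives
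$$
\delta+\beta\le1+\beta-(1-\delta)\sqrt s\le1/g_i\le1+\sigma\,.
$$
Thus $c\le g_i\le C$. Since $s\le\beta\max_ig_i$, we get $s\le\beta/(\delta+\beta)\le s_0$. For the same reason $s(1+\beta-\sqrt s)\le\beta$, which implies
\begin{equation}\label{eq:beta}
\beta\ge\frac s{1+\sqrt s}\ge\frac s2\,.
\end{equation}

If $\bg$ and $\bg'$ are such solutions for $\bp$ and $\bp'$, then
$$
\bg-\bg'=\bg\bg'\,\big\{T\big(\bp(\bg-\bg')\big)+T\big((\bp-\bp')\bg'\big)\big\}\,.
$$
The entries of the first term in braces are bounded by $\sigma^2\langle\bp|\bg-\bg'|\rangle$. If $\sigma^2\langle\bp\bg'^2\rangle\le1$, then $\sigma^2\langle\bp\bg\bg'\rangle\le\sqrt{s_0}<1$. Averaging the absolute values against $\bp$ therefore bounds $\langle\bp|\bg-\bg'|\rangle$ by the right-hand side of \eqref{eq:stab}. Substituting back proves \eqref{eq:stab}, and the case $\bp=\bp'$ gives uniqueness.

The linearization $I-[\bg^2]T[\bp]$ of the equation is invertible, because $[\bg^2]T[\bp]$ has the spectrum of $[\sqrt{\bp}\,\bg]T[\sqrt{\bp}\,\bg]$, whose Frobenius norm is at most $s_0$. The implicit function theorem and the a priori bounds allow us to continue $\bg(0)=\one$ along the segment from $0$ to any $\bp$. This gives existence and smoothness, and proves Lemma \ref{lem:det}(1).

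\subsection{The scalar equation}
For the moment let $\phi\in[0,1]$ be a free variable. Set $\bmm=\bg(\phi\one)$ and $s(\phi)=\sigma^2\phi\langle\bmm^2\rangle$. We claim that $s'(\phi)>0$.

Let $\bff=\bmm+2\phi\,\partial_\phi\bmm$, so that $s'=\sigma^2\langle\bmm\bff\rangle$. Differentiating the equation gives
$$
\partial_\phi\bmm=[\bmm]K_-\one\qquad\text{and}\qquad\bff/\bmm^2=\one+\phi T\bff\,.
$$
In particular $\bff\ne0$. Since $s'(0)>0$, it suffices to rule out $\langle\bmm\bff\rangle=0$. In that case, multiply the last equation by $\bmm\bff$, average, and use $1/\bmm=(1+\beta)\one-\phi U\bmm$. With \eqref{eq:U}, the orthogonality of $\bmm$ and $\bff$, and the Cauchy-Schwarz inequality, we obtain
\begin{align*}
(1+\beta)\langle\bff^2\rangle&=\frac\phi n\sum_if_i\,\big(U(f_i\bmm+m_i\bff)\big)_i\\
&\le\frac{\phi\sigma}n\sum_i|f_i|\big(f_i^2\langle\bmm^2\rangle+m_i^2\langle\bff^2\rangle\big)^{1/2}\le\sqrt{2s}\,\langle\bff^2\rangle\,.
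\end{align*}
This contradicts \eqref{eq:beta}, since $1+s/2>\sqrt{2s}$ for $s\le1$. The claim is proved.

We have $w_2=\phi+\Delta w_1>\phi$ for $\Delta>0$. So any solution of \eqref{eq:cavity} satisfies $\sigma^2\phi\langle\bmm^2\rangle<1$, and hence $\bmm=\bg(\phi\one)$. The system is thus equivalent to
$$
\mathcal F(\Delta):=s(\Phi(\Delta))\,\frac{w_2}{\Phi(\Delta)}=1\,.
$$
The ratio $w_2/\Phi(\Delta)$ equals $\E Y^2$, where $Y>0$ has density proportional to $e^{\Delta y-y^2/2}$. Its derivative is $\cov(Y^2,Y)>0$, and it increases from $1$ to $\infty$ on $[0,\infty)$. So $\mathcal F$ increases strictly from $s(1/2)<1$ to $\infty$. This proves Proposition \ref{prop:cavity}.

\subsection{The estimates}
The bounds on $\bmm$ give $c\le\sigma^2w_2\le C$, hence $\Delta\le\sqrt{w_2}\le C/\sigma$. From $w_2/\phi=1/s\ge1/s_0$ we get $\Delta\ge c$. The formula for $\partial_\phi\bmm$ and the identity $w_2'=2w_1$ yield
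$$
\Lambda=\frac\Delta2(\log\mathcal F)'(\Delta)\ge\frac\Delta2\Big(\log\frac{w_2}\Phi\Big)'(\Delta)\,.
$$
The right-hand side is positive and continuous on $(0,\infty)$, and it tends to $1$ at infinity. So $\Lambda\ge c$. The two Frobenius bounds follow from $|K_{ij}|\le\sigma^2m_im_j/n$.

Let $\bo=\bmm/\|\bmm\|$, so that $w_2K_{ij}=\rho_{ij}o_io_j$. For a unit vector $\bff$ with signs $\varepsilon_i\in\{\pm1\}$,
$$
1+w_2\bff^\T K\bff=\big(1-(\bo^\T|\bff|)^2\big)+\sum_{i,j}(1+\rho_{ij}\varepsilon_i\varepsilon_j)\,o_io_j|f_i||f_j|\,.
$$
Both terms are non-negative. With $r=\|\bo-|\bff|\|$, the first is at least $r^2/2$. The second is at least
$$
\sum_{i,j}(1+\rho_{ij}\varepsilon_i\varepsilon_j)\,o_i^2o_j^2-4r\ \ge\ c\,\big(1+\lambda_{\min}(R)\big)-4r\,.
$$
Hence $I+w_2K\ge cI$. The entrywise bounds now follow from
$$
K_+=K-w_2K(I+w_2K)^{-1}K\,,\qquad K_-=K+\phi K(I-\phi K)^{-1}K\,,
$$
and they imply $\Lambda\le C$. This proves Lemma \ref{lem:det}(2).

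Finally, $\bg(\phi\one)$ depends on $(\sigma,\phi)$ only through $\sigma^2\phi$. For strengths at least $\sigma_1$, its partial derivatives and $\partial_\sigma\log\mathcal F$ are therefore bounded, while $\partial_\Delta\log\mathcal F=2\Lambda/\Delta\ge c\sigma_1$ at the solution. The implicit function theorem gives Lemma \ref{lem:det}(3).\qed

\section{Proof of Lemma \ref{lem:matching}: the matching polynomial}\label{app:matching}

All vectors and matrices are restricted to $S$, and we write $F=F^S$. The equation for $\bg(\bD)$ gives $\bs\chi=\one+F\one$ and $\Psi(\bD)=\frac12\one^\T F\one-\sum_i\log\chi_i$.

Let $\bs\gamma$ be a real standard Gaussian vector, and let $\bth=(-F)^{1/2}\bs\gamma$, where the complex square root is taken in a real eigenbasis of $F$. Then $\E\bth\bth^\T=-F$ and $\|\bth\|^2=\bs\gamma^\T|F|\bs\gamma$, with $|F|=(F^2)^{1/2}$. By Wick's formula, $\M(S)\prod_i\chi_i=\E\prod_i(\chi_i+\theta_i)$. For a polynomial $P$, the Gaussian shift formula reads
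$$
\E\big[e^{-\one^\T\bth}P(\bth)\big]=e^{-\one^\T F\one/2}\,\E P(\bth+F\one)\,.
$$
Taking $P(\bth)=\prod_i(1+\theta_i)$, we get $\M(S)=e^{\Psi(\bD)}\mathcal Y(1)$, where
$$
\mathcal Y(\zeta)=\E\prod_{i\in S}(1+\zeta\theta_i)e^{-\zeta\theta_i}=\sum_{k\ge0}Y_k\,\zeta^{2k}
$$
is an even entire function. We compare it with
$$
\E\prod_{i\in S}e^{-\zeta^2\theta_i^2/2}=\det(I-\zeta^2F)^{-1/2}=\sum_{k\ge0}Y_k'\,\zeta^{2k}\,.
$$
Since $\tr F=0$ and $\|F\|_F\le s_0$, the latter function is bounded by $C$ for $|\zeta|^2\le s_0^{-1/2}$. So $|Y'_k|\le Cs_0^{k/2}$.

\subsubsection*{Fixed $k$}
Both $(1+x)e^{-x}$ and $e^{-x^2/2}$ are of the form $1-x^2/2+O(x^3)$. Hence $Y_k-Y_k'$ involves only monomials of degree $2k$ in which every exponent is at least $2$ and one is at least $3$. Such a monomial has at most $k-1$ variables, so there are $O(n^{k-1})$ of them. Each has expectation $O(n^{-k})$ by Wick's formula. Thus $Y_k-Y_k'=O(1/n)$.

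\subsubsection*{The range $1\le k\le n^{2/3}$}
We dominate the Wick expansion by a fully correlated one, in the spirit of \cite[Appendix A]{CEN}. We have $|F_{ij}|\le f_if_j$, where $f_i=\sigma\chi_i/\sqrt n\le C/\sqrt n$ and $\sum_if_i^2\le s_0$. A monomial of degree $2k$ therefore satisfies $|\E\prod_i\theta_i^{j_i}|\le(2k-1)!!\prod_if_i^{j_i}$.

Let $\Xi(x)=\sum_{j\geq0}|j-1|x^j/j!=1+x^2/2+O(x^3)$, the majorant series of $(1+x)e^{-x}$. For every $r>0$,
$$
|Y_k|\le(2k-1)!!\ r^{-2k}\prod_i\Xi(f_ir)\,.
$$
Take $r^2=2k/\sqrt{s_0}$. Then $f_ir\le Cn^{-1/6}$, and the product is at most $\exp\big((1+o(1))\sqrt{s_0}\,k\big)\le e^k$ for large $n$. Since $(2k-1)!!\le\sqrt2\,(2k/e)^k$, we obtain $|Y_k|\le\sqrt2\,s_0^{k/2}$.

\subsubsection*{The range $k>n^{2/3}$}
For complex $x$ we have $|(1+x)e^{-x}|\le e^{|x|^2/2}$. Also $\tr|F|\le\sqrt n$. On the circle $|\zeta|^2=s_0^{-1/2}$, this gives
$$
|\mathcal Y(\zeta)|\le\det\big(I-s_0^{-1/2}|F|\big)^{-1/2}\le e^{C\sqrt n}\,.
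$$
By Cauchy's estimate, $|Y_k|\le e^{C\sqrt n}s_0^{k/2}$. The sum of these bounds over $k>n^{2/3}$ tends to zero.

The three estimates are uniform in $S$. They give $\mathcal Y(1)=\det(I-F)^{-1/2}+o(1)$, and the lemma follows because the determinant lies in $[c,C]$.\qed

\end{document}
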